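# Risk-sensitive safety analysis with Markov densities is intractable for maximum costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chapman et al. proposed a coherent risk functional $\rho_\alpha$ that replaces the densities of Conditional Value-at-Risk (CVaR) with products of Markov factors. For cumulative costs, they bounded its optimal value by dynamic programming on the original state space. We determine how far this approach extends to the maximum cost used in safety analysis. Consider finite systems, randomized history-dependent policies, and any fixed rational $\alpha\in(0,1)$. Under-approximating the resulting safe sets to accuracy $\epsilon$ is EXP-complete when $\epsilon$ is written in binary, PSPACE-complete when $1/\epsilon$ is written in unary, and coNP-hard for some constant $\epsilon$. Three levels of severity suffice. In contrast, polynomial time suffices with two levels, or with CVaR itself. We also construct systems with horizon $T$ and $O(T^2)$ states in which accuracy of order $T^{-2}$ requires a controller with $2^{\Omega(T)}$ memory states.

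## I. Introduction

Stochastic safety analysis classically asks how likely a system is to leave a desired region [2]. Chapman, Bonalli, Smith, Yang, Pavone, and Tomlin [1] also ask how severe the departure is. They measure severity by the largest constraint violation $G$ along a trajectory and define safe sets through the CVaR of $G$. These sets can be computed exactly by dynamic programming (DP) after the running maximum is appended to the state [3].

To avoid both augmentation and parameter tuning, Ref. [1] introduces a second functional, $\rho_\alpha$. It is a worst-case expectation in which an adversary may inflate each transition probability by a factor of at most $\alpha^{-1/T}$. The adversary sees only the current time, state, and control. Theorem 3 of [1] bounds the optimal value by DP on the original state space, assuming that the cost is cumulative. This leaves open the case of $G$, the cost that motivates the framework.

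The theory of robust Markov decision processes (MDPs) gives reason for optimism. The uncertainty in $\rho_\alpha$ is *rectangular*, meaning that it is chosen separately at each time, state, and control. This is the standard condition for robust DP [4], [5]. The familiar hardness results concern coupled uncertainty. They include NP-hardness [6], [7] and PSPACE-hardness for adaptive control of an unknown member of a list of models [8]. A recent classification of discounted problems appears in [9].

For a maximum cost, however, the adversary forgets information that affects its payoff. Koller and Megiddo [10] showed that imperfect recall makes game trees NP-hard to solve, and games refereed by general polynomial-time computations can be EXP-complete [11], [12]. The game behind $\rho_\alpha$ is far more restricted. Its states are listed explicitly and fully observed, and no event becomes more than $1/\alpha$ times as likely.

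Our primary contribution is to show that this restricted game is nevertheless EXP-complete, even with three cost values and with $\alpha$ fixed arbitrarily close to 1. Hence no polynomial-time algorithm computes these safe sets, and this conclusion needs no unproved complexity assumption. We also determine the complexity at inverse-polynomial accuracy and prove hardness at constant accuracy. Our secondary contribution is an explicit example showing that no augmentation of polynomial size suffices for optimal control.

The proofs borrow several ideas: testing a forgetful player for consistency [10], masking the states of a branching program [14], and hiding a clause from a controller [15], [8]. The new task is to realize them with a weak rectangular adversary and one forgotten bit.

*Organization.* Sec. II gives background and the tractable cases. Sec. III proves the complexity bounds, and Sec. IV presents the example. Sec. V concludes. The Appendix contains the matching algorithms.

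## II. Background on the Risk Functional

A *system* consists of finite sets $S$ and $A$ of states and controls, a transition kernel $Q$, a horizon $T$, and a severity function $g:S\to[0,2]$. As input to an algorithm, $Q$ and $g$ are rational tables and $T$ is unary. Finite systems automatically satisfy the continuity assumption of [1]. Let $\Pi$ be the class of randomized history-dependent policies, and write
$$G:=\max_{0\le t\le T}g(X_t),\qquad \beta:=\alpha^{1/T},\qquad \delta:=1-\beta,\qquad \kappa:=\delta/\beta .$$
Note that $\kappa\ge \ln(1/\alpha)/T$.

A *perturbation* $\zeta$ is a family of probability vectors $Q_t(\cdot|x,u)$ that respect the caps
$$Q_t(x'|x,u)\le Q(x'|x,u)/\beta . \tag{1}$$
Definitions 3 and 4 of [1], applied to $G$, read
$$\rho^\pi_{\alpha,x}(G)=\max_\zeta E_x^{\pi,\zeta}(G),\qquad V_\alpha(x):=\inf_{\pi\in\Pi}\rho^\pi_{\alpha,x}(G),\qquad \bar{\mathcal S}^r_\alpha=\{x:V_\alpha(x)\le r\}.$$
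We call $\zeta$ *extreme* if each of its vectors is a vertex of the polytope (1). Every vertex is obtained by filling the caps in some order until the total mass is 1.

**Lemma 1 (Finite game).**

1. $V_\alpha(x)$ is the value of the finite zero-sum game between deterministic policies and extreme perturbations.
2. If $\alpha'\le\alpha$, then $(\alpha'/\alpha)V_{\alpha'}\le V_\alpha\le V_{\alpha'}$.

*Proof.* The expectation is affine in each $Q_t(\cdot|x,u)$ separately, so an extreme perturbation attains the maximum. The controller has perfect recall. By Kuhn's theorem [19], its randomized policies are therefore equivalent to mixtures of deterministic ones. This proves the first statement.

Let $\beta'=\alpha'^{1/T}$. If $q\le Q/\beta'$, then $(\beta'/\beta)q$ can be increased to a probability vector below $Q/\beta$. Doing so at every step gives a trajectory law that dominates $\alpha'/\alpha$ times the original law. Since $G\ge0$, the first inequality follows. The second holds because the caps are nested. ∎

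In particular, rounding $\beta$ down to $B$ binary digits changes $V_\alpha$ by $O(T2^{-B})$.

The next lemma is standard robust DP [4], [5]. We include it to locate the boundary of tractability.

**Lemma 2 (Tractable cases).** For a finite system with a cumulative cost, the upper bound $J_0^\alpha$ of [1, Thm. 3] equals the optimal value. If $g$ takes at most two values, then DP on $S$ computes $V_\alpha$.

*Proof.* Let $\zeta^*$ use a maximizing density at each $(t,x,u)$ in the recursion of [1]. That recursion is also the Bellman recursion of the ordinary MDP with kernels $\zeta^*$. Thus every policy costs at least $J_0^\alpha$ against $\zeta^*$.

If $g$ takes two values, make the states with the larger value absorbing. This preserves $V_\alpha$ and turns $G$ into the terminal cost $g(X_T)$. ∎

For comparison, the optimal CVaR of $G$ is computable in polynomial time for any $g$ and rational $\alpha$. It equals
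$$\min_s\Big\{s+\alpha^{-1}\min_\pi E^\pi_x\big((G-s)^+\big)\Big\}.$$
The inner problem is an MDP on $S\times g(S)$ [3]. The parameter $s$ may be restricted to $g(S)$, because a quantile of $G$ is a minimizer for each policy.

## III. Complexity of $\rho$-Based Safety Analysis

### A. The Under-Approximation Problem

**Definition 1 (The problem $\mathrm{SAFE}_\alpha$).** Given a system, a state $x$, and rationals $r$ and $\epsilon>0$, accept if $V_\alpha(x)\le r-\epsilon$ and reject if $V_\alpha(x)>r$. Otherwise, either answer is allowed.

A membership test for any set $\mathcal U$ with $\bar{\mathcal S}_\alpha^{r-\epsilon}\subseteq\mathcal U\subseteq\bar{\mathcal S}_\alpha^r$ solves this problem.

**Theorem 1 (Complexity at three accuracies).** Fix a rational $\alpha\in(0,1)$.

- **(a)** $\mathrm{SAFE}_\alpha$ is EXP-complete when $\epsilon$ is given in binary.
- **(b)** It is PSPACE-complete when $1/\epsilon$ is an integer given in unary.
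- **(c)** It is coNP-hard for some $\epsilon$ and $T$ that depend only on $\alpha$, even with a single control.

Each lower bound holds with $g(S)\subseteq\{0,1,2\}$.

The time hierarchy theorem gives $\mathrm P\ne\mathrm{EXP}$, so (a) excludes polynomial-time algorithms outright. By Lemma 2, the number three cannot be reduced.

The proof takes five lemmas. The first lets the adversary commit to a long Boolean assignment that the controller cannot see.

### B. Encoding a Hidden Assignment

**Definition 2 (Test system).** A *test system* is a finite controlled system with a horizon $h$, an initial state, and a level $\beta\in[1/2,1)$ for the caps (1). Its states include the time. Each state $z$ at time $h$ carries a Boolean variable $v(z)$ and two rewards $R_0(z),R_1(z)\in[0,1]$. Under an assignment $y$ to the variables, the reward at $z$ is $R_{y_{v(z)}}(z)$. Define
$$R(\pi):=\min_{y,\zeta}E^{\pi,\zeta}(\text{reward}),\qquad R^*:=\max_\pi R(\pi).$$

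Different terminal states may carry the same variable. Note that the controller now maximizes.

**Lemma 3 (Three severities implement the tests).** Every test system extends to a system with $T=h+4$ and $g(S)\subseteq\{0,1,2\}$ such that, for $\alpha=\beta^T$ and every $\pi$,
$$\rho^\pi_{\alpha,x}(G)\ge 2-\frac\kappa2-\frac\kappa6R(\pi),\qquad V_\alpha(x)=2-\frac\kappa2-\frac\kappa6R^*. \tag{2}$$
Here $x$ is the initial state. The extension adds three states per variable and four further states.

*Proof.* For each variable $v$, add states $(v,0)$, $(v,1)$, and $v$. Also add a state $e$ and absorbing states $\bot_0,\bot_1,\bot_2$. Set $g(v,1)=1$, $g(\bot_i)=i$, and $g=0$ elsewhere. For a terminal state $z$ with data $v,R_0,R_1$, put
$$p_0=\frac{3+3R_1-2R_0}{12},\qquad p_1=\frac{3+4R_0-3R_1}{12}.$$
These numbers are non-negative and satisfy
$$p_0+p_1=\tfrac12+\tfrac16R_0,\qquad \tfrac43p_0+\tfrac23p_1=\tfrac12+\tfrac16R_1. \tag{3}$$
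The new transitions ignore the control:

| From | Nominal transition probabilities |
|---|---|
| $z$ | $\beta(1-p_0-p_1)$ to $\bot_2$; $\beta p_1$ to $(v,1)$; the rest to $(v,0)$ |
| $(v,b)$ | $1$ to $v$ |
| $v$ | $\delta$ to $\bot_1$; $\delta$ to $e$; $1-2\delta$ to $\bot_2$ |
| $e$ | $\beta/3$ to $\bot_2$; the rest to $\bot_0$ |

First suppose that $\pi$ uses a fixed control from time $h$ onward. Moving mass to $\bot_2$ never lowers $E(G)$, so the adversary may fill every cap leading to $\bot_2$. At $v$, this leaves mass $\kappa$, and the caps of $\bot_1$ and $e$ both equal $\kappa$. Since the objective is affine in this vector, all of that mass may go to one of them. Set $y_v=0$ if it goes to $\bot_1$, and $y_v=1$ otherwise. This choice cannot depend on $z$ or $b$.

Given a visit to $(v,b)$, the expectation of $2-G$ is $\kappa$ if $y_v=0$, and $\frac23\kappa(2-b)$ if $y_v=1$. Both expressions are non-increasing in $b$. At $z$, it is therefore optimal to fill the cap of $(v,1)$ next, which gives $(v,b)$ probability $p_b$. By (3),
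$$E(2-G\mid X_h=z)=\kappa\big(\tfrac12+\tfrac16R_{y_v}(z)\big).$$
Every assignment $y$ is available, so the first relation in (2) holds with equality for this $\pi$. The same perturbations are available against any other policy, which gives the inequality. Optimizing over $\pi$ completes the proof. ∎

We build test systems from three components.

- A *stop* waits deterministically until time $h$ and then pays a specified reward. The stops *lose* and *win* pay 0 and 1.
- A *fork* moves to each of two states with nominal probability $\delta$, and to *lose* otherwise.
- A *lottery* with law $p$ has nominal law $\beta p$, plus mass $\delta$ on *win*.

Whatever the policy, moving mass toward *lose* or away from *win* cannot raise the expected reward. We may therefore restrict the adversary to extreme perturbations with two properties:

1. Every lottery has exactly its law $p$.
2. Every fork moves with probability $\kappa$ to one successor chosen by the adversary, and to *lose* otherwise.

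We make this restriction from now on. As in Lemma 1, the minimax theorem applies to $R^*$. Controls that are not needed at a state duplicate another control.

### C. Exponentially Small Error

We use a theorem of Goldwasser, Kalai, and Rothblum [13]: *every language in* P *has a public-coin interactive proof with a logarithmic-space, polynomial-time verifier, perfect completeness, and soundness error at most $1/2$.*

A *sparse form* on distributions $p$ over $\{0,1\}^n$ is an expression
$$F(p)=\mu_1p(j_1)+\mu_2p(j_2)-\mu_3p(j_3)-\mu_4p(j_4),$$
where $\mu\in\{0,1\}^4$ and the strings $j_k$ need not be distinct.

**Lemma 4 (Sparse inequalities).** Let $L\in\mathrm{EXP}$. From a word $w$, one can construct in polynomial time a circuit that maps each index $i$ to a sparse form $F_i$, such that $\Gamma:=\max_p\min_iF_i(p)$ satisfies
$$\Gamma\ge0\ \text{ if }w\notin L,\qquad \Gamma\le-2^{-2n-2}\ \text{ if }w\in L.$$

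*Proof.* Apply [13] to an exponentially padded version of $L$. On $w$, the verifier uses polynomial space and exponential time. Encode its configurations, including a clock, by strings $j\in\{0,1\}^n$ of polynomial length. Malformed strings and expired clocks reject.

Each non-halting $j$ has successors $j',j''$, possibly equal, that are computable in polynomial time. Either a fair coin or the prover selects one. The configuration graph is acyclic.

Let $f(j)$ be the least rejection probability from $j$, and let $j_0$ be the initial configuration. Then $f(j_0)=0$ if $w\in L$, and $f(j_0)\ge1/2$ otherwise. Use the following forms, assigning the zero form to unused indices:

- $-p(j)$ for accepting $j$;
- $p(j')+p(j'')-2p(j)$ for coin configurations;
- $p(j')-p(j)$ and $p(j'')-p(j)$ for prover configurations;
- $2p(j_0)-p(j)$ for all $j$.

If $w\notin L$, all forms are non-negative at the distribution proportional to $f$.

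If $w\in L$, suppose that all forms are at least $-\eta$ at $p$, where $\eta\ge0$. Consider $j$ with $f(j)=0$ and at most $d$ steps remaining. Then $p(j)\le(d+1)\eta$, by induction on $d$. Indeed, $f$ vanishes at both successors of such a coin configuration and at one successor of such a prover configuration. Hence $p(j_0)\le2^n\eta$. The last family of forms gives $p(j)\le(2^{n+1}+1)\eta$ for all $j$. Summing over $j$ yields $\eta\ge2^{-2n-2}$. ∎

Next, we evaluate these forms with few states. A *query game* is played for $d$ rounds on an explicit layered graph. The adversary first fixes a hidden assignment $y$. At node $z$, the controller picks $u\in\{0,1\}$ and is shown $a=y_{v(z,u)}$. The next node is a function of $(z,u,a)$. Final nodes carry rewards in $[0,1]$. Let $q^*$ be the largest expected reward that a randomized strategy guarantees against all $y$.

**Lemma 5 (Masked evaluation).** From the circuit in Lemma 4, one can construct in polynomial time a query game with $q^*=1/2+\Gamma/4$.

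*Proof.* The variables include the bits of a table
$$\tau_t(\ell,u)\in\{0,1\}^4,\qquad 1\le t\le n,\quad \ell\in\{0,1\}^4,\quad u\in\{0,1\}.$$
For a form $F_i$, let $\chi_t(u)\in\{0,1\}^4$ indicate which of $j_1,\dots,j_4$ have $t$-th bit $u$. Call the table *valid* if, for some $i$ and some masks $m_1,\dots,m_{n-1}\in\{0,1\}^4$,
$$\tau_t(\ell,u)=\big((\ell\oplus m_{t-1})\wedge \chi_t(u)\big)\oplus m_t\quad\text{for all }t,\ell,u. \tag{4}$$
Here $m_0=\mu$, $m_n=0$, and the operations are bitwise. Validity is an NP property. The Cook–Levin construction thus gives a polynomial-size CNF formula $\Phi$, in the table bits and auxiliary variables, such that a table extends to a satisfying assignment exactly when it is valid.

The game starts with $\ell_0=0$. For $t=1,\dots,n$, the controller picks $u_t$, and the four bits of $\ell_t=\tau_t(\ell_{t-1},u_t)$ are queried. Afterward, the literals of $\Phi$ are queried clause by clause. All other controls are ignored. The reward is 1 if some clause fails. Otherwise it is
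$$\tfrac12+\tfrac14(\ell_{n,1}+\ell_{n,2}-\ell_{n,3}-\ell_{n,4}).$$
A node needs to store only the round number and a bounded number of bits.

For a valid table, (4) implies
$$\ell_t\oplus m_t=\mu\wedge\chi_1(u_1)\wedge\dots\wedge\chi_t(u_t).$$
Thus $\ell_{n,k}=\mu_k\mathbf 1\{(u_1,\dots,u_n)=j_k\}$. A controller that draws its string from $p$ earns, in expectation, either 1 or $1/2+F_i(p)/4$ for some $i$. Therefore $q^*\ge1/2+\Gamma/4$.

Conversely, fix any strategy and any $i$. Draw the masks independently and uniformly, and choose auxiliary values that satisfy $\Phi$. For $t<n$, the fresh mask $m_t$ makes $\ell_t$ uniform and independent of all earlier observations and controls. The whole string is chosen before $\ell_n$ or $\Phi$ is queried. Its law $p$ therefore does not depend on $i$, and the expected reward is $1/2+F_i(p)/4$. Minimizing over $i$ gives the reverse inequality. ∎

A test system reads only one variable, at the end. We let the adversary announce all the answers and let the controller challenge one of them.

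**Lemma 6 (One challenge suffices).** Given a $d$-round query game, $\theta\in(0,1)$, $h\ge d+1$, and $\beta\in[1/2,1)$, there is a test system of polynomial size with
$$\kappa^d\frac\theta d\,(q^*-\theta)\le R^*\le\kappa^d\frac\theta d\,q^*.$$

*Proof.* Replace each query by a fork between its two answers. The state records the current node, the last queried variable $v$, and the announced answer $a$. After round $t$, an extra control called *challenge* stops with reward $\kappa^{d-t}\mathbf 1\{y_v\ne a\}$. After round $d$, the other controls stop with $\theta/d$ times the reward of the final node.

For the upper bound, the adversary draws $y$ from an optimal mixture for the query game and answers truthfully. Challenges then pay nothing. Each fork is survived with probability $\kappa$, independently of $y$, so no policy earns more than $\kappa^d(\theta/d)q^*$.

For the lower bound, the controller draws a deterministic strategy from an optimal mixture and applies it to the announced answers. Independently, with probability $\theta$, it selects a uniformly random round and challenges after that round.

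Fix $y$, $\zeta$, and the drawn strategy. These determine one surviving sequence of $d$ answers. If an answer is false, challenging it contributes $\kappa^d\theta/d$ to the expected reward. If all answers are true, the sequence is the genuine play against $y$. In both cases, the controller earns at least $(1-\theta)\kappa^d\theta/d$ times that strategy's query-game reward against $y$. Average over the strategy and use $q^*\le1$. ∎

### D. Polynomially Small Error

A path through $d$ forks has probability $\kappa^d$, which is too small for part (b). The next construction uses at most one fork per path. It stores the computation in the likelihoods of the adversary's possible assignments.

Consider a CNF formula with $k$ clauses, each on three distinct variables. The variables $b_1,\dots,b_n$ are set in order, some by a player who sees the earlier values and the others by fair coins. It is PSPACE-hard to distinguish the following cases:

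- *Yes:* some strategy satisfies the formula with probability 1.
- *No:* every strategy satisfies it with probability at most $1/2$.

This is the public-coin, perfect-completeness form of $\mathrm{IP}=\mathrm{PSPACE}$ [16], combined with the Cook–Levin construction; see also [17].

**Lemma 7 (Encoding a formula in likelihoods).** Let $h\ge2n+2$ and $\beta\in[1/2,1)$, and put
$$K=8k,\qquad \gamma=\frac{\kappa^3}{32k},\qquad \eta=\frac1{K(K+2n)}.$$
There is a test system of polynomial size with $R^*\ge\kappa(1+\eta\gamma)/2$ in the yes case and $R^*\le\kappa/2$ in the no case.

*Proof.* **An identity.** Put $\lambda=1-\kappa$. For a Boolean table $y=(y_{t,c})_{t\le n,\,c\in\{0,1\}}$, define
$$P(y,b)=\tfrac12\prod_{t=1}^n\lambda^{1-y_{t,b_t}}.$$
This quantity is non-decreasing in $y$.

Let $j=(C,a)$ range over the $K$ pairs consisting of a clause and an assignment to its variables. Let the table $y^j$ vanish exactly at the three entries $(t,1-a_t)$ with $t\in C$. Then $P(y^j,b)=\frac12\lambda^{D(a,b|_C)}$, where $D$ is Hamming distance.

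Let $a^C$ be the assignment that falsifies $C$. Define probability weights and a constant by
$$c_{(C,a)}=\frac{1-(-\lambda)^{D(a,a^C)}}{k(8-\kappa^3)},\qquad p=\frac{(1+\lambda)^3}{2(8-\kappa^3)}\in\Big[\frac1{16},\frac12\Big].$$
Factoring over the three coordinates gives
$$\sum_a\lambda^{D(a,b|_C)}=(1+\lambda)^3,\qquad \sum_a(-\lambda)^{D(a,a^C)}\lambda^{D(a,b|_C)}=(1-\lambda^2)^3\,\mathbf 1\{b|_C=a^C\}.$$
If $\phi(b)$ denotes the fraction of clauses that $b$ violates, it follows that
$$\sum_jc_jP(y^j,b)=p\,\big(1-\kappa^3\phi(b)\big). \tag{5}$$

**The system.** The variables are the table entries and flags $f_1,\dots,f_K$. The following pairs of conditions are *forbidden*:

- $(f_j=1,\ f_{j'}=1)$ for $j\ne j'$;
- $(f_j=1,\ y_{t,c}=0)$ whenever $y^j_{t,c}=1$.

The initial control selects one of these options.

1. *Audit a flag $j$.* Stop with reward $\kappa(1+c_j-f_j)/2$.
2. *Audit a forbidden pair.* Fork between two stops, one per condition. Each pays 1 if its condition holds and $1/2$ otherwise.
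3. *Play.* For $t=1,\dots,n$, set $b_t$ by a control or a fair lottery, as the instance prescribes. Then stop with *score* $y_{t,b_t}$ with nominal probability $\delta$, and continue otherwise. After round $n$, stop with score $1/2$. A score $s$ pays $\kappa\big(\frac12+\eta(s-p+\gamma)\big)$.

During play, the state stores only the round and its current bit. The adversary can choose each stopping probability in $[0,\kappa]$. Condition on the string $b$ that would be generated without stopping. Backward induction shows that the expected score from round $t$ onward is at least $\frac12\prod_{i\ge t}\lambda^{1-y_{i,b_i}}$. Indeed, a stop with score 1 cannot lower this bound, and a stop with score 0 has probability at most $\kappa$. Thus the expected score is at least $P(y,b)$. Equality holds for the stopping probabilities $\kappa(1-y_{t,b_t})$.

**The no case.** The adversary draws $j$ with probability $c_j$, raises only flag $j$, and uses $y^j$ with these stopping probabilities. Every audit then has expected reward $\kappa/2$. Until play stops, the controller observes only the earlier bits, so its strategy for $b$ does not depend on $j$. Since $E\phi(b)\ge1/(2k)$, (5) bounds the expected score by $p-\gamma$. Hence $R^*\le\kappa/2$.

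**The yes case.** Fix any mixture $\nu$ of adversary choices, and suppose that every audit earns less than $\kappa(1+\eta\gamma)/2$. Then $\nu(f_j=1)\ge c_j-\eta\gamma$ for each $j$, and each forbidden pair holds with probability at most $\eta\gamma$.

Let $\mathcal E_j$ be the event that only flag $j$ is raised and $y\ge y^j$. These events are disjoint, and a union bound gives
$$\nu(\mathcal E_j)\ge c_j-(K+2n)\eta\gamma=c_j-\gamma/K.$$
Let the controller play a strategy that always satisfies the formula. The law of $b$ is independent of the adversary's choice. By monotonicity of $P$, the bound $P\le1/2$, and (5), the expected score is at least
$$\sum_j\nu(\mathcal E_j)\,E\big(P(y^j,b)\big)\ge p-\gamma/2.$$
Play therefore earns at least $\kappa(1+\eta\gamma)/2$. Some option attains this amount against every $\nu$, so the minimax theorem completes the proof. ∎

### E. Proof of Theorem 1

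The upper bounds are proved in the Appendix. For each lower bound, first choose $h$ as the construction requires, and large enough that $T=h+4\ge\log_2(1/\alpha)$. Let $\beta$ be $\alpha^{1/T}$ rounded down to $B$ binary digits. For every $B\ge1$, we have $\beta\ge1/2$ and $\kappa\ge\ln(1/\alpha)/T$. Each construction separates its two cases by a computable gap $\Delta$ in $R^*$.

**(a)** Combine Lemmas 4–6 with $\theta=2^{-2n-5}$. Either $q^*\ge1/2$ or $q^*\le1/2-2\theta$. Hence $\Delta=\kappa^d\theta^2/d\ge2^{-\mathrm{poly}(|w|)}$. This reduces the complement of $L$, which suffices because EXP is closed under complementation.

**(b)** Lemma 7 gives $\Delta=\kappa\eta\gamma/2$, which is at least inverse-polynomial.

**(c)** There are rational constants $s_0<s_1$ for which it is NP-hard to distinguish 2-CNF formulas with $\mathrm{opt}\ge s_1$ from those with $\mathrm{opt}\le s_0$ [18]. Here $\mathrm{opt}$ is the largest fraction of clauses satisfied by one assignment. Draw a clause by a uniform lottery, fork between its two literals, and pay 1 exactly when the selected literal is false. Then $R^*=\kappa(1-\mathrm{opt})$, so $\Delta=\kappa(s_1-s_0)$. The horizon is constant, no control is used, and highly satisfiable formulas give the unsafe instances.

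Lemma 3 converts each gap into a gap $\kappa\Delta/6$ in $V_{\beta^T}(x)$. The lower bounds on these gaps do not depend on $B$. By Lemma 1, polynomially many digits therefore ensure $|V_{\beta^T}(x)-V_\alpha(x)|\le\kappa\Delta/24$. Place $r$ at the midpoint of the gap, and take $\epsilon=1/\lceil24/(\kappa\Delta)\rceil$. All data are rational and computable in polynomial time. ∎

## IV. The Limits of State-Space Augmentation

Theorem 1 concerns running time. We now show that good policies can be large, however much time is spent finding them.

A policy has *$M$ memory states* if it maintains $Z_t\in\{1,\dots,M\}$, draws $U_t$ given $(t,X_t,Z_t)$, and draws $Z_{t+1}$ given $(t,X_t,Z_t,U_t,X_{t+1})$. The initial memory may be random. This covers every Markov policy on an augmented space $S\times\{1,\dots,M\}$. For CVaR with three severities and a given initial state, $M=3$ suffices for optimality [3].

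**Theorem 2 (Memory lower bound).** Let $\alpha\in(0,1)$, $m\ge1$, $N\ge2$, and $T=2m+6\ge\log_2(1/\alpha)$. There is a system with horizon $T$, $O(m^2N)$ states, $2N$ controls, $g(S)\subseteq\{0,1,2\}$, and an initial state $x$ with the following property. If a policy $\pi$ with $M$ memory states satisfies
$$\rho^\pi_{\alpha,x}(G)\le V_\alpha(x)+\frac{\ln^2(1/\alpha)}{48\,T^2},$$
then $M\ge(N/2)^{m/2}$.

In this example, the controller must reproduce a distribution that the adversary has perturbed. It can do so only by remembering a sample.

*Proof.* We describe a test system with $h=2m+2$ and apply Lemma 3. Let $\Sigma=\{1,\dots,N\}\times\{-1,1\}$. There is a variable $y_{i,a}$ for each $i\le m$ and $a\in\Sigma$.

Round $i$ starts at a fixed state. An ordinary transition, subject to perturbation, emits a nominally uniform symbol $Y_i\in\Sigma$. A lottery then stops the system with probability $1/(2m-i+1)$ and pays $y_{i,Y_i}$. Otherwise, the system moves to the next fixed state. Each round thus stops the system with overall probability $1/(2m)$.

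After round $m$, a lottery draws a uniform index $i$. The controller answers with a symbol $\hat Y_i$ and receives $1-y_{i,\hat Y_i}$. The expected reward is
$$\frac12+\frac1{2m}\sum_{i=1}^m\Big(E(y_{i,Y_i})-E(y_{i,\hat Y_i})\Big). \tag{6}$$
The adversary can hold this to $1/2$ by taking $y=0$. The policy that answers $\hat Y_i=Y_i$, and otherwise uses a fixed control, always earns $1/2$. Hence $R^*=1/2$.

Now let the adversary draw independent uniform signs $\sigma_{ij}$ and use
$$\Pr\big(Y_i=(j,s)\mid\sigma\big)=\frac{1+\kappa s\sigma_{ij}}{2N},\qquad y_{i,(j,s)}=\frac{1-s\sigma_{ij}}2.$$
These probabilities satisfy (1), since $\kappa\le1$ and $1+\kappa=1/\beta$.

Condition on completing all $m$ rounds, which does not affect the law of the signs and symbols. Averaged over $\sigma$, the symbols are independent and uniform. Given all of them, the mean of $\sigma_{ij}$ is $\kappa s$ if $Y_i=(j,s)$, and it is zero if $Y_i$ has a different first coordinate. The answer is conditionally independent of $\sigma$ given the symbols. With $e_i=\Pr(\hat Y_i\ne Y_i)$, we obtain
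$$E(y_{i,Y_i})=\frac{1-\kappa}2,\qquad E(y_{i,\hat Y_i})\ge\frac{1-\kappa(1-e_i)}2.$$

Let $\bar e$ be the average of the $e_i$. By (6), $R(\pi)\le1/2-\kappa\bar e/4$. By (2),
$$\rho^\pi_{\alpha,x}(G)-V_\alpha(x)\ge\kappa^2\bar e/24.$$
Since $\kappa\ge\ln(1/\alpha)/T$, the hypothesis forces $\bar e\le1/2$.

Each answer $\hat Y_i$ is a randomized function of $i$ and the memory $Z=Z_{2m}$. Subadditivity of entropy and Fano's inequality give
$$m\log_2(2N)\le\log_2M+\sum_iH(Y_i\mid Z)\le\log_2M+m+\frac m2\log_2(2N).$$
Rearranging proves the claim. ∎

**Remark 1 (Three regimes).** Fix $\alpha$.

- For $N=4$, the system has $O(T^2)$ states and eight controls, and the policy needs $2^{(T-6)/4}$ memory states.
- For fixed $m$ and growing $N$, the accuracy is constant and $M=\Omega(|S|^{m/2})$. Every polynomial bound on the augmentation thus fails at some fixed accuracy.
- For $N=m^2$, the bound is $(|S||A|)^{\Omega(T)}$. This matches storing the entire history, up to a constant factor in the exponent.

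## V. Concluding Remarks

On finite systems, the DP of [1] is exact for cumulative costs and extends to maximum costs with two values. A third value makes the safe sets EXP-hard to compute and can force exponential controller memory. These are worst-case statements, and they leave room for structured classes of systems. At constant accuracy we have proved hardness and a PSPACE upper bound, but not completeness.

The proofs also suggest a remedy. The difficulty arises because the densities cannot see the running maximum. If they are allowed to see it, then $G$ becomes a terminal cost on $S\times g(S)$ and Lemma 2 applies. By [1, Lemma 5], the resulting optimal value lies between $V_\alpha$ and the optimal CVaR.

## Appendix: Upper Bounds in Theorem 1

By Lemma 1, we may round $\beta$ down to polynomially many digits, changing the value by at most $\epsilon/8$ while keeping $\beta^T\ge\alpha/2$. It then suffices to compute the new value within $\epsilon/8$ and compare it with $r-\epsilon/2$. There are at most $(|S|!)^{T|S||A|}$ extreme perturbations, each of polynomial bit length.

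*Membership in EXP.* We use the sequence-form linear program [10]. For a history $\omega$ ending in a control, let $s(\omega)$ be the product of the policy's control probabilities along $\omega$, with $s(\emptyset)=1$. The arrays arising from policies are exactly the non-negative solutions of
$$\sum_u s(\omega,x',u)=s(\omega)\qquad\text{for all }\omega,x'.$$
For fixed $\zeta$, the expectation $E_x^{\pi,\zeta}(G)$ is linear in $s$. Minimizing its maximum over extreme $\zeta$ is therefore a linear program of exponential size.

*Membership in PSPACE for unary $1/\epsilon$.* Let $L^\zeta(\omega)\in[0,2/\alpha]$ be the product of the ratios $Q_t/Q$ along a nominally possible trajectory $\omega$. Let $\nu$ be an optimal mixture of extreme perturbations.

Sample perturbations independently from $\nu$. There are at most $(|S||A|)^T$ trajectories from $x$. By Hoeffding's inequality and a union bound, some list of
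$$O\big(\alpha^{-2}\epsilon^{-2}\,T\log(2|S||A|)\big)$$
extreme perturbations has an average likelihood $\bar L$ within $\epsilon/16$ of $E_\nu(L^\zeta)$ on every trajectory.

Since $0\le G\le2$, this list satisfies $\min_\pi E_x^\pi(\bar LG)\ge V_{\beta^T}(x)-\epsilon/8$. For every list, the same minimum is at most $V_{\beta^T}(x)$. Enumerate the lists and take the largest minimum. Each minimum is computed by depth-first backward induction on the tree of histories. The tree has depth $T$, and the numbers have polynomial bit length, so polynomial space suffices. ∎
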